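# Electing Clear Condorcet Winners with Coarse Beliefs, without Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung, Lui, and Pass escape the Gibbard–Satterthwaite theorem in large electorates whose voters have coarse i.i.d. beliefs and coarse utilities. Their exactly strategy-proof rules are lotteries that can overturn even a unanimous vote. In the same model, and for any fixed number of candidates, we construct an exactly strategy-proof rule that is deterministic, anonymous, and Pareto efficient. With $n$ voters, it always elects a candidate who beats every rival by more than $C\sqrt n$ votes, for a constant $C$. We also prove two converses that hold even for randomized strategy-proof rules. With at least four candidates, the margin cannot be reduced to $o(\sqrt n)$. And if a neutral rule elects a candidate with exponentially small failure probability under a full-support distribution, then that candidate is the distribution's Condorcet winner.

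## 1 Introduction

With three or more candidates, every deterministic, strategy-proof, Pareto efficient voting rule is a dictatorship [Gib73, Sat75]. Randomization adds only mixtures of dictatorships [Gib77]. For anonymous rules, this remains true when each voter believes that the other ballots are independent and identically distributed (i.i.d.) [McL11, LLP15]. Majority rule fares no better. A *Condorcet winner* is a candidate who beats each rival in a pairwise vote, and no strategy-proof lottery over $m$ candidates can promise her a probability above $2/m$ [BLR22].

Leung, Lui, and Pass [LLP14] proposed a way out. They assume that beliefs are i.i.d. and *coarse*, meaning that their probabilities lie on a grid of mesh at least $\alpha$. They also assume that distinct utilities differ by at least $\alpha$. A rule is *large-scale strategy-proof* if such voters never gain by lying once the electorate is polynomially large in $1/\alpha$.

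Their construction starts from an approximately strategy-proof rule and, with small probability, replaces its outcome by a "punishing" lottery. That lottery may elect a candidate to whom every voter prefers the same rival. So their result leaves open whether coarse beliefs help with deterministic rules, which are the subject of the Gibbard–Satterthwaite theorem. It also leaves open whether a truthful rule can be certain to respect a landslide.

We answer both questions positively, without changing the model.

**Theorem 1 (Informal).** *For any fixed number of candidates, some deterministic, anonymous, Pareto efficient rule is large-scale strategy-proof w.r.t. coarse i.i.d. beliefs and coarse utilities, and elects every Condorcet winner whose margins all exceed $C\sqrt n$, for a constant $C$.*

In fact, any deterministic anonymous Condorcet method can be turned into such a rule by changing its outcome on a vanishing fraction of the possible tallies.

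**How clear must the win be?** Apart from the constant, the margin is optimal. One belief is enough to show this.

**Theorem 2 (Informal).** *With at least four candidates and many voters, no rule, even a randomized one, always elects Condorcet winners whose margins exceed $\kappa\sqrt n$ and is strategy-proof for $\kappa$-coarse utilities w.r.t. a certain $\frac1{30}$-coarse belief. Here $\kappa>0$ is a constant.*

**Why Condorcet winners?** One might prefer to guarantee victory to a clear plurality winner or a clear Borda winner. The model does not allow it.

**Theorem 3 (Informal).** *Suppose that a neutral, possibly randomized rule is large-scale strategy-proof w.r.t. coarse i.i.d. beliefs. If it elects $x$ with probability $1-e^{-\Omega(n)}$ under a full-support distribution of ballots, then $x$ is the Condorcet winner of that distribution.*

We also show that Theorem 1 becomes false if utilities are not required to be coarse.

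### 1.1 Our Construction

**Step 1: Exact indifference.** A Pareto efficient rule cannot always reward a voter for ranking dominated candidates truthfully. It must therefore ignore that part of her ballot exactly. We remove almost-dominated candidates, doubling the tolerance after each removal. The doubling makes the result independent of the order of removal, and this gives the required indifference.

**Step 2: Placing the incentives.** If a voter's belief has no Condorcet winner, a typical tally has no clear winner, and we are free to choose the outcome there. If her belief has a Condorcet winner $x$, her ballot matters only in exponentially unlikely events. The likeliest of these is a near-tie between $x$ and a closest rival $y$. We place a thin layer of tallies, called a *gate*, at the point where $x$ stops being a clear winner. The gate usually elects $y$, which rewards truthfulness about $x$ versus $y$. Its remaining outcomes reward truthfulness about everything else. Under her belief, all other upsets are far less likely than these gates.

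**Step 3: Removing the coins.** In both situations, we assign winners to individual tallies so that each possible report faces a prescribed lottery. The only randomness in that lottery comes from the other ballots.

**Discussion.** Theorem 1 is an existence result, and we do not propose the rule for practical use. It uses lookup tables, and our proof needs order $\alpha^{-12}$ voters. We do not claim neutrality or monotonicity. On the exceptional tallies covered by the tables, any candidate who survives Step 1 may win. We leave open the best margin for three candidates.

### 1.2 Other Related Work

The model, the elimination-then-selection format, and the use of margins near $\sqrt n$ come from [LLP14]. The lottery that gives strict incentives is their punishing rule, which goes back to Birrell and Pass [BP11]. Núñez and Pivato [NP19] approximate any deterministic rule in a large population by a truthful stochastic one. Their guarantees on the outcome also hold only with high probability.

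For deterministic rules, Majumdar and Sen [MS04] obtain positive results under the uniform prior and dictatorship under generic independent priors. Carroll [Car11] bounds the gain from manipulation over all i.i.d. beliefs. We recall from his work the idea of letting fluctuations of the tally stand in for coins, there in order to obtain approximate incentives. Purification theorems such as [CHLS19] assume atomless types and so do not apply to rankings.

Theorem 2 has a counterpart for unrestricted beliefs and restricted utilities, due to Lederer [Led25]. Theorem 3 resembles the characterizations of majority rule in [CK03, BLT23], which restrict the set of profiles instead of the beliefs. The last step of its proof is the standard monotonicity argument associated with [MS77]. Our contribution there is to establish monotonicity for error exponents.

### 1.3 Outline of Paper

Section 2 fixes notation, Section 3 builds the rule, and Section 4 gives the impossibility results. The appendices supply the proofs omitted from these sections.

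## 2 Preliminaries

There are $n$ voters and a fixed set $\mathcal C$ of $m\ge3$ candidates. For $B\subseteq\mathcal C$, let $L(B)$ be the set of strict orderings of $B$. We write $|_B$ for restriction to $B$. A *tally* $h$ on $B$ records how many of the $n$ ballots equal each ordering. For a tally or distribution $h$, let $h[x\succ y]$ be the total weight of the orderings that rank $x$ above $y$. The *margin* of $x$ over $y$ is $h[x\succ y]-h[y\succ x]$.

A voting rule maps profiles of any size to lotteries over $\mathcal C$. We identify a candidate $x$ with the point mass $e_x$. A rule is *anonymous* if it depends only on the tally, and *neutral* if it commutes with renaming the candidates. It is *Pareto efficient* if it never elects $y$ when $h[y\succ x]=0$ for some $x\ne y$.

**Definition 4.** A rule is *$\tau$-Condorcet consistent* if it elects $x$ with probability 1 whenever all margins of $x$ exceed $\tau$. For $\tau=0$ we just say *Condorcet consistent*.

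### 2.1 Strategy-Proofness with respect to Coarse Beliefs

A *belief* is a distribution $\phi$ on orderings. It is *$\alpha$-coarse* if its probabilities are integer multiples of one number that is at least $\alpha$. Equivalently, they have a common denominator at most $1/\alpha$. A utility $u:\mathcal C\to[0,1]$ is *consistent with* $P$ if it strictly decreases along $P$, and *$\alpha$-coarse* if its distinct values differ by at least $\alpha$.

A rule $v$ is *strategy-proof w.r.t. $\phi$ for $\alpha$-coarse utilities* if
$$\mathbb E\,[u\cdot v(\mathbf P_{-i},P)]\ \ge\ \mathbb E\,[u\cdot v(\mathbf P_{-i},R)],\qquad \mathbf P_{-i}\sim\phi^{n-1},$$
for all voters $i$, all orderings $P,R$, and all $\alpha$-coarse $u$ consistent with $P$.

**Definition 5 ([LLP14]).** A rule is *large-scale strategy-proof w.r.t. coarse i.i.d. beliefs* if there is a polynomial $p$, its *rate*, such that for all $\alpha>0$ and $n\ge p(1/\alpha)$ the rule is strategy-proof w.r.t. every $\alpha$-coarse belief for $\alpha$-coarse utilities.

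## 3 Deterministic Strategy-Proof Voting w.r.t. Coarse i.i.d. Beliefs

**Theorem 6.** *For every $m\ge3$ and $\epsilon>0$ there is a constant $C$ with the following property. For each nonempty $B\subseteq\mathcal C$, let $f_B$ be a deterministic, anonymous, Condorcet consistent rule on $B$. Then there is a deterministic anonymous rule $v$ such that:*

1. *$v$ is large-scale strategy-proof w.r.t. coarse i.i.d. beliefs, with rate $p(s)=O(s^{12})$.*
2. *$v$ is Pareto efficient.*
3. *$v$ is $C\sqrt n$-Condorcet consistent.*
4. *$v$ agrees with $f_{\mathcal C}$ on a $1-o(1)$ fraction of the tallies.*
5. *For large $n$, let the ballots be i.i.d. from any distribution, coarse or not. With probability at least $1-\epsilon$, we have $v(h)=f_A(h')$ for some $h'$ that differs from $h|_A$ in $O(n^{3/5})$ ballots. Here $A$ is the set left after Stage 1 below removes almost-dominated candidates.*

Throughout this section and Appendix A, $n$ exceeds a constant $n_0(m,\epsilon)$. For a constant $C_0\ge1$ chosen below, put
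$$K=\lfloor n^{1/12}\rfloor,\qquad t=\lfloor n/2-2C_0\sqrt n\rfloor,\qquad t'=\lfloor n/2-C_0\sqrt n\rfloor .$$
Candidate $x$ *leads* in $h$ if $h[y\succ x]\le t'$ for all $y\neq x$. She is a *clear winner* if $h[y\succ x]<t$ for all $y\ne x$. At most one candidate leads.

A tally is *bipolar* if all but at most one of its ballots equal some ordering $P$ or its reverse. The *ball* around a distribution $\mu$ consists of the tallies with $|h(P)-n\mu(P)|\le n^{3/5}$ for all $P$.

### 3.1 The Voting Rule

**Stage 1.** Start with $B=\mathcal C$. While there are distinct $x,y\in B$ with $h[y\succ x]\le2^{m-|B|}$, remove such a $y$ from $B$.

**Lemma 7.** *The final set does not depend on the choices made in Stage 1.*

To describe Stage 2, call a belief $\phi$ on $L(B)$ *regular* if it has a common denominator at most $K$, its support $S$ has at least three elements, and $\phi[x\succ y]>0$ for all distinct $x,y\in B$. A regular belief is *settled*, with winner $x$, if
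$$q:=\max_{y\ne x}\phi[y\succ x]<1/2 .$$
If there is no such $x$, it is *unsettled*. For settled $\phi$, a candidate $y$ attaining the maximum is a *closest rival*. The corresponding *tilt* is
$$\phi^y=\tfrac12\,\phi(\cdot\mid y\succ x)+\tfrac12\,\phi(\cdot\mid x\succ y).$$
The tilts and the unsettled beliefs are the *centers* on $B$.

**Lemma 8.**

*(a) Let $\mu=\phi^y$ be a tilt as above, and let $z\ne x$. Either the events $z\succ x$ and $y\succ x$ coincide on $S$, or $\mu[z\succ x]\le\frac12-\frac1{2K^2}$. Moreover, $x$ leads in every tally of the ball around $\mu$ that has at most one ballot outside $S$ and satisfies $h[y\succ x]<t'$.*

*(b) The balls around distinct centers on $B$ are disjoint. Their tallies are not bipolar, and satisfy $h[x\succ y]>2^m$ for all distinct $x,y\in B$.*

We single out two kinds of sets inside these balls. In each case $S$ is the support of the center.

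- **Gates.** For each pair $(\mu,x)$ arising from a tilt, fix one $y$ with $\mu[y\succ x]=1/2$. The gate $G(\mu,x)$ consists of the tallies in the ball around $\mu$ that have at most one ballot outside $S$ and satisfy $h[y\succ x]=t$.
- **Cells.** The cell of an unsettled $\phi$ consists of the tallies that have no leader, have at most one ballot outside $S$, and satisfy $|h(P)-n\phi(P)|\le r_0\sqrt{n\phi(P)}$ for all $P\in S$. The constant $r_0(m)$ is chosen below.

By Lemma 8, $x$ leads throughout $G(\mu,x)$, so the gates and cells are pairwise disjoint. Each will receive a *table* that assigns a winner in $B$ to each of its tallies. For each unsettled $\phi$, also fix a tally $h_\phi$ in its ball and put $b(\phi)=f_B(h_\phi)$.

**Stage 2.** If one candidate remains, elect her. Otherwise restrict the tally to the remaining set $B$, and use the first clause that applies.

- (a) If it is bipolar, hold a majority vote between the top candidates of the two opposite orderings, with fixed tie-breaking.
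- (b) If it lies in a gate or cell, use the table.
- (c) If a candidate leads, elect her.
- (d) If it lies in the ball around an unsettled $\phi$, elect $b(\phi)$.
- (e) Otherwise apply $f_B$.

**Lemma 9.** *Whatever the tables are, if Stage 1 can reach the set $B$ and $x$ is a clear winner of $h|_B$, then $v(h)=x$.*

### 3.2 Filling in the Tables

One lemma handles both gates and cells. Let $\mu$ be a distribution on $L(B)$ whose support $S$ has at least three elements. Partition $L(B)$ into one or two *classes*, each meeting $S$. Give class $j$ a quota $n_j\ge n/3+1$, with the quotas summing to $n$. Assume that each $P\in S$ has conditional probability $\theta_P\ge1/K$ within its class.

Let $H$ be the tally obtained by drawing, for each $j$, $n_j$ independent ballots from $\mu$ conditioned on class $j$. For $R\in L(B)$, define $H_R$ in the same way, but with one draw from the class of $R$ replaced by $R$ itself.

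**Lemma 10.** *There is a constant $c_0(m)>0$ such that the following holds for large $n$. Let $b\in B$ and $\frac1{10K}\le\beta\le\frac14$. Let $T$ be a set of tallies, and let $g$ assign a candidate in $B$ to every tally outside $T$. Suppose that each $H'$ among $H$ and the $H_R$ satisfies*
$$\Pr[H'\notin T]\le c_0,\qquad \Pr[H'\notin T,\ g(H')\ne b]\le c_0\beta^2 .$$
*If there are two classes, suppose also that $\Pr[H'\notin T]\le1/n$. Then $g$ has a deterministic extension to $T$ such that the lotteries $\lambda_R=\mathbb E\,g(H_R)$ satisfy:*

1. *$\lambda_R(b)\ge1-3\beta$ for all $R$, and $\Pr[g(H)=b]\ge1-3\beta$.*
2. *$\|\lambda_P-\lambda_R\|_1=O(n^{-1/2})$ for all $P,R$.*
3. *$u\cdot(\lambda_P-\lambda_R)\ge n^{-3/4}$ whenever $P\ne R$ are in the same class and $u$ is $\frac1K$-coarse and consistent with $P$.*

**Tables for gates.** For $G(\mu,x)$ with its chosen rival $y$, use the classes $y\succ x$ and $x\succ y$, with quotas $t$ and $n-t$. The conditional probabilities are those of a regular belief, so the positive ones are at least $1/K$. Take $T=G(\mu,x)$, $b=y$, $\beta=\frac1{10K}$, and $g=x$ outside $T$. The mean of each $H'$ is within $O(\sqrt n)$ of $n\mu$. Hoeffding's inequality gives $\Pr[H'\notin T]\le e^{-\Omega(n^{1/5})}$, so the lemma supplies a table.

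**Tables for cells.** These are chosen after the gate tables. For an unsettled $\phi$, use $\mu=\phi$ and one class. Let $T$ be the cell, let $b=b(\phi)$, and let $\beta=\beta_0(m,\epsilon)\le1/4$ be the constant from Lemma 12. Outside $T$, let $g$ follow Stage 2 within the ball around $\phi$ and equal $b$ beyond it. Thus, outside $T$, $g$ differs from $b$ only when someone leads.

Every $x$ has a rival $y$ with $\phi[y\succ x]\ge1/2$. By Hoeffding's inequality, $H'$ has a leader with probability at most $me^{-C_0^2}$. By Chebyshev's inequality, it violates the bounds involving $r_0$ with probability at most $2\,m!/r_0^2$. Choose $r_0$ and $C_0$ so that
$$2\,m!/r_0^2\le c_0/2,\qquad me^{-C_0^2}\le c_0\beta_0^2 .$$
The lemma again supplies a table. This completes the definition of $v$ for large $n$.

### 3.3 Properties of the Voting Rule

**Lemma 11.** *For large $n$, $v$ is strategy-proof w.r.t. every $\frac1K$-coarse belief for $\frac1K$-coarse utilities.*

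**Lemma 12.** *If $\beta_0$ is small enough in terms of $m$ and $\epsilon$, then Properties 4 and 5 hold.*

*Proof of Theorem 6.* For $n\le n_0$, let $v$ be plurality with fixed tie-breaking, which is Pareto efficient. Take $C\ge\max\{\sqrt{n_0},\,4C_0+2\}$.

Property 1 follows from Lemma 11, since $n\ge n_0+(1+1/\alpha)^{12}$ implies $K\ge1/\alpha$. A Pareto dominated candidate can be removed first in Stage 1, so Lemma 7 gives Property 2. Property 3 is vacuous for $n\le n_0$ and follows from Lemma 9 otherwise. Lemma 12 gives the rest. ∎

## 4 Impossibility of Stronger Guarantees

In this section, rules may be randomized and need not be anonymous.

Suppose first that $m\ge4$. Define a belief $\phi^*$ that ranks four candidates $x,y,z,w$ as follows, with all others below them in a fixed order.

| Probability of each ordering | Orderings |
|---|---|
| $4/30$ | $xyzw,\ yzxw,\ zxyw,\ wzyx,\ wxzy,\ wyxz$ |
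| $1/30$ | $wxyz,\ wyzx,\ wzxy,\ zyxw,\ xzyw,\ yxzw$ |

**Theorem 13.** *For every $m\ge4$ there is $\kappa>0$ such that, for all large $n$, no $\kappa\sqrt n$-Condorcet consistent rule is strategy-proof w.r.t. $\phi^*$ for $\kappa$-coarse utilities.*

Now let $m\ge3$. Call $x$ *safe* at a full-support distribution $\psi$ if, with ballots i.i.d. from $\psi$, the rule fails to elect $x$ with probability at most $e^{-\Omega(n)}$.

**Theorem 14.** *Let $v$ be large-scale strategy-proof w.r.t. coarse i.i.d. beliefs. If $x$ is safe at $\psi$ and $y\ne x$ is safe at $\psi'$, then*
$$\psi[x\succ y]>\psi'[x\succ y].$$
*In particular, if $v$ is neutral and $x$ is safe at $\psi$, then $\psi[x\succ y]>1/2$ for all $y\neq x$.*

For example, no such rule, neutral or not, always elects a plurality winner who is $n/20$ votes ahead. To see this, take a full-support $\psi$ near $0.4\,xyz+0.3\,yzx+0.3\,zyx$, with any other candidates ranked last, and obtain $\psi'$ by exchanging $x$ and $y$. The distribution $0.6\,yxz+0.4\,xzy$ does the same for Borda. So the failure probability in the plurality guarantee of [LLP14] cannot be removed.

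Finally, the restriction on utilities in Definition 5 is necessary for Theorem 6.

**Theorem 15.** *Suppose that for each rational belief and all sufficiently large $n$, a rule is strategy-proof for all consistent utilities. Then it cannot, for all large $n$, always elect a candidate who is ranked first by more than $60\%$ of the voters.*

All three proofs use the following lemma. For a belief $\phi$, let $Q_R$ be the expected lottery of a voter who reports $R$, averaged over the $n$ voters. These averages inherit the incentive constraints. If $v(c)$ is the probability of electing $c$ at a profile drawn from $\phi^n$, and $h$ is the tally of that profile, then
$$n\,\phi(R)\,Q_R(c)=\mathbb E\,[v(c)\,h(R)].\tag{1}$$
Say that $P'$ *lifts $x$ from* $P$ if, for some set $U\not\ni x$, $U$ is an initial segment of $P$ and $U\cup\{x\}$ is an initial segment of $P'$.

**Lemma 16.** *Let $v$ be strategy-proof w.r.t. $\phi$ for $\gamma$-coarse utilities, where $\gamma\le\frac1{2m}$. If $P'$ lifts $x$ from $P$, then*
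$$Q_{P'}(x)\ge Q_P(x)-4m\gamma\,\|Q_{P'}-Q_P\|_1 .$$

## References

- [BLR22] F. Brandt, P. Lederer, R. Romen. Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes. arXiv:2201.10418.
- [BLT23] F. Brandt, P. Lederer, S. Tausch. Strategyproof social decision schemes on super Condorcet domains. arXiv:2302.12140.
- [BP11] E. Birrell, R. Pass. Approximately strategy-proof voting. *IJCAI*, 2011.
- [Car11] G. Carroll. A quantitative approach to incentives: application to voting rules. Manuscript, 2011.
- [CHLS19] Y.-C. Chen, W. He, J. Li, Y. Sun. Equivalence of stochastic and deterministic mechanisms. *Econometrica*, 2019.
- [CK03] D. Campbell, J. Kelly. A strategy-proofness characterization of majority rule. *Economic Theory*, 2003.
- [Gib73] A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica*, 1973.
- [Gib77] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.
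- [Led25] P. Lederer. Strategyproof randomized social choice for restricted sets of utility functions. arXiv:2508.16195.
- [LLP14] S. Leung, E. Lui, R. Pass. Voting with coarse beliefs. arXiv:1405.5827.
- [LLP15] S. Leung, E. Lui, R. Pass. Stronger impossibility results for strategy-proof voting with i.i.d. beliefs. arXiv:1504.02514.
- [McL11] A. McLennan. Manipulation in elections with uncertain preferences. *Journal of Mathematical Economics*, 2011.
- [MS04] D. Majumdar, A. Sen. Ordinally Bayesian incentive compatible voting rules. *Econometrica*, 2004.
- [MS77] E. Muller, M. Satterthwaite. The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory*, 1977.
- [NP19] M. Núñez, M. Pivato. Truth-revealing voting rules for large populations. *Games and Economic Behavior*, 2019.
- [Sat75] M. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 1975.

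## Appendix A: Proofs for Section 3

### Proof of Lemma 7

Let $y\ne y'$ both be removable from $B$, with witnesses $x$ and $x'$, and put $s=2^{m-|B|}$. We claim that $y$ is still removable from $B\setminus\{y'\}$.

This is clear if $x\ne y'$. If $x=y'$, then $x'\ne y$, since otherwise $n\le2s$. Moreover,
$$h[y\succ x']\le h[y\succ y']+h[y'\succ x']\le2s,$$
and $2s$ is the new threshold.

So either first move can be continued to $B\setminus\{y,y'\}$. Induction on $|B|$ shows that the final set is unique. ∎

### Proof of Lemma 8

If $\phi$ has denominator $D\le K$ and $q=k/D$, then $\phi^y$ has denominator $2k(D-k)\le K^2$. Also $\phi^y\ge\phi/2$. Thus every center has denominator at most $K^2$, and its positive entries are at least $1/(2K)$.

(a) We have
$$\mu[z\succ x]=\frac{\phi[z\succ x,\ y\succ x]}{2q}+\frac{\phi[z\succ x,\ x\succ y]}{2(1-q)}\le\frac{\phi[z\succ x]}{2q}\le\frac12 .$$
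Equality throughout forces the events $z\succ x$ and $y\succ x$ to coincide on $S$. Otherwise the bound on the denominator gives the stated gap.

Now take a tally as in the statement. In the first case, $h[z\succ x]\le h[y\succ x]+1\le t'$. In the second,
$$h[z\succ x]\le \frac n2-\frac{n}{2K^2}+m!\,n^{3/5}\le t'.$$

(b) Distinct centers differ by at least $K^{-4}\ge n^{-1/3}$ in some coordinate, so their balls are disjoint. In a ball, each ordering in the support has at least $n/(2K)-n^{3/5}>2^m$ ballots. There are at least three such orderings, and for all distinct $x,y$ one of them ranks $x$ above $y$. ∎

### Proof of Lemma 9

A clear winner is never removable, and she remains a clear winner when others are removed.

If the final tally is bipolar, the more frequent of the two orderings has at least $(n-1)/2\ge t$ ballots. Its top candidate must therefore be $x$, who wins the majority vote.

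Otherwise, the tally is in no cell, because $x$ leads. It is in no gate, because the leader of a gate is not a clear winner. So clause (c) elects $x$. ∎

### Proof of Lemma 10

Let $\rho(R)$ be the lottery that picks the $j$th candidate of $R$ with probability proportional to $|B|-j$. Let $u$ be $\frac1K$-coarse and consistent with $P\ne R$. Sorting $R$ into $P$ by adjacent swaps shows, as in [LLP14], that
$$u\cdot(\rho(P)-\rho(R))\ge 1/(m^2K).$$
Let $\bar\rho_R$ be the $\theta$-average of $\rho$ over the class of $R$. Put $\sigma=c_0\beta/\sqrt n$ and $\zeta=(K/n)^{3/4}$. We will arrange that $\lambda:=\mathbb E\,g(H)$ has $\lambda(b)\ge1-2\beta$, and that
$$\lambda_R=\lambda+\sigma\,(\rho(R)-\bar\rho_R)+O(\zeta)\quad\text{for all }R.\tag{2}$$
All three conclusions follow, because $\sigma/K=\Omega(n^{-2/3})$ and $\zeta\le n^{-11/16}$.

Let $d\ge1$ be $|S|$ minus the number of classes. We will use that
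$$\text{every value of $H$ or $H_R$ has probability } O\big((K/n)^{d/2}\big).\tag{3}$$
Indeed, a multinomial vector with $N$ draws is a vector of independent Poisson variables conditioned on their sum. Its point probabilities are therefore $O\big(\sqrt N\prod_P(N\theta_P)^{-1/2}\big)$. In each class the largest $\theta_P$ is at least $1/m!$, and the others are at least $1/K$. This gives (3).

**Step 1: A randomized solution for reports in $S$.** For $P\in S$, put
$$\nu_P=\mathbb E\,H(P)\ge \frac n{3K},\qquad X_P=\frac{H(P)-\nu_P}{\sqrt{\nu_P}} .$$
Since $\Pr[H_P=h]=\Pr[H=h]\,h(P)/\nu_P$, every extension of $g$ satisfies
$$\lambda_P=\lambda+\mathbb E\,[g(H)X_P]/\sqrt{\nu_P}.\tag{4}$$

Let $V\subseteq\mathbb R^S$ be the subspace on which $\sum_P\sqrt{\nu_P}\,X_P$ vanishes within each class. The vector $X$ lies in $V$ and has mean zero. Its covariance is the orthogonal projection onto $V$, and $\mathbb E|X|^4=O(1)$. Choose a large constant $r$ and then a small $c_0$. By Cauchy–Schwarz, the matrix
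$$\Gamma=\mathbb E\big[XX^{\mathsf T}\,\mathbf 1(H\in T,\ |X|\le r)\big]$$
has all eigenvalues on $V$ at least $1/2$.

Let $\lambda^0=(1-\beta)e_b+\beta\cdot\mathrm{uniform}(B)$. Let $N$ be the matrix whose column $P$ is $\sigma\sqrt{\nu_P}\,(\rho(P)-\bar\rho_P)$, and put
$$W=\mathbb E\big[(g(H)-\lambda^0)X^{\mathsf T}\,\mathbf 1(H\notin T)\big].$$
Both matrices have rows in $V$ and columns that sum to zero. We have $\|N\|=O(c_0\beta)$. Since $|g-\lambda^0|=O(\beta+\mathbf 1(g\ne b))$, the two hypotheses and Cauchy–Schwarz give $\|W\|=O(\beta\sqrt{c_0})$.

Set $M=(N-W)\Gamma^{-1}$, taking the inverse on $V$. On the support of $H$, define
$$\hat g=\begin{cases}\lambda^0+MX\cdot\mathbf 1(|X|\le r)&\text{on }T,\\ g&\text{outside }T.\end{cases}$$
The entries of $MX$ sum to zero. For small $c_0$ and $|X|\le r$, they are at most $\beta/(2m)$ in absolute value. So on $T$, $\hat g$ is a lottery with all entries at least $\beta/(2m)$ and with entry $b$ at least $1-\beta$. By construction,
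$$\mathbb E[\hat gX^{\mathsf T}]=W+M\Gamma=N.$$

**Step 2: Rounding.** For each $h\in T$ in the support of $H$, draw $g(h)$ independently from $\hat g(h)$. Each entry of $\mathbb E\,g(H)$ and of $\mathbb E[g(H)X^{\mathsf T}]$ then has variance at most $\max_h\Pr[H=h]$. By (3), this is $O(\sqrt{K/n})$. Fix a realization in which all these entries are within $O((K/n)^{1/4})$ of their means.

Now (4) gives (2) for all reports in $S$. Since $(K/n)^{1/4}=o(\beta)$, every entry of $\lambda$ is at least $\beta/(3m)$, and $\lambda(b)\ge1-2\beta$.

**Step 3: Reports outside $S$.** For $R\notin S$, the tally $H_R$ has exactly one ballot outside $S$, namely $R$. So the supports of these tallies are disjoint from each other and from the support of $H$. We may treat each $R$ separately.

Give a tally $h$ the *weight* $\Pr[H_R=h]$. Define the *demand* of a candidate as her entry in $\lambda+\sigma(\rho(R)-\bar\rho_R)$, minus the weight she already receives outside $T$. These entries are at least $\beta/(4m)$, and the entry of $b$ is at least $1/3$. For small $c_0$, the hypotheses therefore make all demands nonnegative. The demands sum to the weight of $T$.

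Go through the tallies of positive weight in $T$, in order of decreasing weight. Assign each to a candidate with the largest remaining demand, and reduce that demand by its weight.

We claim that a tally of weight $\omega>\zeta$ is followed by tallies of total weight at least $m\omega$. If $d\ge2$, there is no such tally, by (3). If $d=1$, there are two classes, and $H_R$ is determined by one binomial variable with at least $n/3$ trials and parameter in $[1/K,1-1/K]$. By Hoeffding's inequality, a value of weight above $\zeta$ is within $\sqrt{n\log n}$ of the mean. In that range, consecutive weights have ratio
$$1+O\big(K\sqrt{(\log n)/n}\big)=1+o(1).$$
So the next $2m$ values, moving away from the modes, have weights in $[\omega/2,\omega)$. These weights exceed $1/n$, so the corresponding tallies lie in $T$. This proves the claim.

By the claim, a tally of weight above $\zeta$ never makes a demand negative. The other tallies leave every demand at least $-\zeta$. At the end the demands sum to zero, so each is $O(\zeta)$. This proves (2) for $R$. Assign any tallies still left in $T$ to $b$. ∎

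### Proof of Lemma 11

Fix a voter and her belief. Say that $x$ *dominates* $y\neq x$ if every ordering in the support ranks $x$ above $y$. Let $B$ be the set of undominated candidates.

Each $y\notin B$ is dominated by some $x\in B$. Whatever the voter reports, $h[y\succ x]\le1$. By Lemma 7, we may remove the candidates outside $B$ first. So the winner lies in $B$ and depends only on $h|_B$.

From now on, restrict the belief $\phi$, all orderings, and all tallies to $B$. Let $P$ be the true ordering, $u$ the utility, and $R\ne P$ the report. We may assume $|B|\ge2$. No member of $B$ is dominated, so the support $S$ has at least two elements.

**Case 1: $|S|=2$.** The two orderings must be opposite, so every possible tally is bipolar. If Stage 1 stops at $B$, clause (a) applies. Otherwise one of the two orderings has at most $2^m$ ballots, and Lemma 9 elects the top of the other. Either way, the outcome is that of a majority vote between two fixed candidates. Lying does not help.

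In the remaining cases $\phi$ is regular. By Lemma 8(b), Stage 1 stops at $B$ whenever the tally lies in the ball around a center on $B$.

**Case 2: $\phi$ is unsettled.** After report $R$, the tally is the $H_R$ used for the cell of $\phi$. The rule agrees with the corresponding $g$ on the ball around $\phi$. The tally leaves that ball with probability $e^{-\Omega(n^{1/5})}$. The same holds for $P$, so Lemma 10(3) makes the truth strictly better.

**Case 3: $\phi$ is settled, with winner $x$.** Here $\frac1K\le q\le\frac12-\frac1{2K}$. Put $p_k=\Pr[\mathrm{Bin}(n-1,q)=k]$. From
$$\frac{p_{k+1}}{p_k}=\frac{(n-1-k)\,q}{(k+1)(1-q)}$$
we obtain
$$p_t\ge \frac{p_{t-1}}K,\qquad p_{k+1}\le\Big(1-\frac1{2K}\Big)p_k\quad(k\ge t-1).\tag{5}$$

Let $\mathcal G$ be the nonempty set of distinct gates $G(\phi^y,x)$, where $y$ ranges over the closest rivals. We first show that, for every report,
$$\Pr[\,v\ne x\text{ and the tally lies in no gate of }\mathcal G\,]=o(p_{t-1}/n).\tag{6}$$
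By Lemma 9, $v\ne x$ requires $h[z\succ x]\ge t$ for some $z$. There are four possibilities.

- *$z$ is not a closest rival.* Then $\phi[z\succ x]\le q-1/K$. For $k\ge t-1$ and $0<s\le q$, the derivative of $\log\big(s^k(1-s)^{n-1-k}\big)$ is
$$\frac{k-(n-1)s}{s(1-s)}\ge \frac nK .$$
So this possibility has probability at most $n\,p_{t-1}e^{-n/K^2}$.
- *$z$ is a closest rival and $h[z\succ x]\ge t'$.* By (5), this has probability at most $n\,p_{t-1}e^{-\Omega(\sqrt n/K)}$.
- *$z$ is a closest rival, $t\le h[z\succ x]<t'$, and $h$ is outside the ball around $\phi^z$.* Given such a value of $h[z\succ x]$, the mean tally is within $O(\sqrt n)$ of $n\phi^z$. Hoeffding's inequality bounds the probability by $n\,p_{t-1}e^{-\Omega(n^{1/5})}$.
- *$z$ is a closest rival, $t\le h[z\succ x]<t'$, and $h$ is inside that ball.* By Lemma 8, $x$ leads and $h$ is not bipolar. So $x$ wins unless $h\in G(\phi^z,x)$.

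This proves (6).

Now consider one gate in $\mathcal G$, with its chosen rival $y$. By Lemma 8(a), $y$ is a closest rival for $\phi$, and the center of the gate is $\phi^y$. Under report $R$, the event $h[y\succ x]=t$ has probability
$$w_R=\begin{cases}p_{t-1}&\text{if $R$ ranks $y$ above $x$},\\ p_t&\text{otherwise.}\end{cases}$$
Conditional on this event, the tally is the $H_R$ used for that gate. Hence the expected utility from reporting $R$ is
$$u(x)+\sum_{\text{gates in }\mathcal G}w_R\;u\cdot(\lambda_R-e_x)+o(p_{t-1}/n),$$
where $w_R$ and $\lambda_R$ depend on the gate. We compare $P$ with $R$ one gate at a time.

If they agree on $x$ versus $y$, then $w_P=w_R\ge p_t$. By Lemma 10(3) and (5), the truth gains at least $p_tn^{-3/4}\ge p_{t-1}n^{-5/6}$.

If they disagree, the truth gains
$$(w_P-w_R)\;u\cdot(\lambda_P-e_x)+w_R\;u\cdot(\lambda_P-\lambda_R).$$
By Lemma 10(1), $u\cdot\lambda_P$ is within $0.3/K$ of $u(y)$. So both factors in the first term have the sign of $u(y)-u(x)$, and by (5) their product is at least $p_{t-1}/(4K^2)$. By Lemma 10(2), the second term is $O(p_{t-1}n^{-1/2})$.

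Thus the truth gains at least $p_{t-1}n^{-5/6}$ from every gate, which exceeds the error term. ∎

### Proof of Lemma 12

**Property 4.** Only an $O(1/n)$ fraction of the tallies have a coordinate at most $2^m$. On the others, Stage 1 removes nobody and clause (a) does not apply. There $v=f_{\mathcal C}$ outside the balls around centers. There are $O(K^{m!})$ centers, and each ball holds an $O(n^{-2(m!-1)/5})$ fraction of the tallies. The product is $o(1)$.

**Property 5.** Clauses (c) and (e) agree with $f_A$. The winner under clause (a) becomes a Condorcet winner after at most two ballots are changed. In the ball around an unsettled $\phi$, the outcome $b(\phi)=f_A(h_\phi)$ also has the required form. It remains to bound the probability of the gates, and of the tallies in cells whose table entry is not $b(\phi)$.

Let $\psi$ be the distribution of a ballot. A gate requires one of the binomial counts $h[y\succ x]$ to equal $t$. This has probability $O(n^{-1/2})$, uniformly in $\psi$.

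For the cells, fix $B$. At most one center is within $K^{-4}/3$ of $\psi|_B$ in every coordinate. By Hoeffding's inequality, the union of all other balls has probability $o(1)$. So only one cell matters, say that of $\phi$, with support $S$.

For a count vector $k$ of $N$ draws from $S$, the likelihood under any distribution is at most the likelihood under $k/N$. Relative entropy is at most the chi-squared divergence, so this is at most
$$\Pr\nolimits_\phi[k]\cdot\exp\sum_{P\in S}\frac{(k(P)-N\phi(P))^2}{N\phi(P)} .$$
For $h$ in the cell, apply this to its $N\in\{n-1,n\}$ ballots in $S$, after conditioning on the ballot outside $S$ if there is one. The exponent is bounded in terms of $m$ alone, because $r_0$ depends only on $m$. So the $\psi$-probability of $h$ is $O(\Pr[H=h])$, or $O(\Pr[H_R=h])$ if $h$ contains a ballot $R\notin S$.

By Lemma 10(1), the total probability in question, summed over $B$, is $O(\beta_0)+o(1)$. The first constant depends only on $m$, so a small $\beta_0$ makes the total less than $\epsilon$. ∎

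## Appendix B: Proofs for the Impossibility Results

### Proof of Lemma 16

Put $\Delta=Q_{P'}-Q_P$. The utility
$$u(c)=(1-m\gamma)\,\mathbf 1(c\in U)+\gamma\cdot\#\{\text{candidates below $c$ in $P$}\}$$
is $\gamma$-coarse and consistent with $P$. So $u\cdot\Delta\le0$, which gives $\Delta(U)\le2m\gamma\|\Delta\|_1$. The same argument for $P'$ gives $\Delta(U\cup\{x\})\ge-2m\gamma\|\Delta\|_1$. Subtract the first inequality from the second. ∎

### Proof of Theorem 13

We find a statistic $\ell_c$ for each candidate $c$ such that strategy-proofness forces $\mathbb E\sum_c v(c)\ell_c$ to be near zero. We then show that Condorcet consistency keeps this expectation away from zero.

**Coordinates.** Let $R_1=xyz$, $R_2=yzx$, $R_3=zxy$, and let $\bar R_i$ be the reverse of $R_i$. For a tally drawn from $\phi^*$, put
$$A_i=h(R_iw)-h(w\bar R_i),\qquad A_i'=h(wR_i)-h(\bar R_iw).$$
These six variables are centered and uncorrelated. The $A_i$ have variance $8n/30$ and the $A_i'$ have variance $2n/30$. Define
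$$\xi_i=\sqrt{\tfrac3n}\,\big(\tfrac12A_i+2A_i'\big),\qquad \eta_i=\sqrt{\tfrac3n}\,(A_i-A_i'),\qquad a_i=\sqrt{\tfrac3n}\,(A_i+A'_i).$$
Then $a=\frac45\xi+\frac35\eta$, and $(\xi,\eta)$ converges in distribution to a standard Gaussian in $\mathbb R^6$.

In units of $\sqrt{n/3}$, the margins of $x$ over $y$, $y$ over $z$, and $z$ over $x$ are
$$a_1-a_2+a_3,\qquad a_1+a_2-a_3,\qquad -a_1+a_2+a_3.\tag{7}$$
Each of $x,y,z$ has margin $\eta_1+\eta_2+\eta_3$ over $w$.

**The incentive constraints.** Put
$$\ell_x=\xi_1+\xi_2,\qquad \ell_y=\xi_2+\xi_3,\qquad \ell_z=\xi_3+\xi_1,$$
and let $\ell_c=\ell_x$ for every other candidate $c$. Consider the four pairs
$$(P,P')=(xyzw,\,xzyw),\quad(yzxw,\,zyxw),\quad(wxyz,\,wxzy),\quad(wyzx,\,wzyx).$$
By (1) and Cauchy–Schwarz, $\|Q_P-Q_{P'}\|_1=O(n^{-1/2})$. Each $c\notin\{y,z\}$ has the same set of candidates above her in $P$ and in $P'$. Lemma 16, applied in both directions, gives $Q_P(c)-Q_{P'}(c)=O(\kappa/\sqrt n)$.

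Summed over the four pairs, $h(P)/\phi^*(P)-h(P')/\phi^*(P')$ is a positive constant times $\sqrt n\,\ell_x$. By (1) and the cyclic symmetry of $\phi^*$,
$$\mathbb E\,[v(c)\,\ell_c]=O(\kappa)\quad\text{for every }c.\tag{8}$$

**The Condorcet constraints.** Let $E_c$ be the event that all margins of $c$ exceed $\kappa\sqrt n$. Let $Z_\kappa$ be the event that no $E_c$ occurs. Then
$$\sum_c v(c)\,\ell_c\ \ge\ \sum_c\mathbf 1_{E_c}\ell_c+\mathbf 1_{Z_\kappa}\min_c\ell_c .$$
Suppose that a rule as in the theorem exists for infinitely many $n$. Take expectations and pass to the Gaussian limit, which is justified by bounded second moments.

By (7), $\ell_c$ is uncorrelated with every margin of $c$. In the limit it is therefore independent of $E_c$, and the first sum on the right has expectation zero. With (8), this bounds $\mathbb E[\mathbf 1_{Z_\kappa}\min_c\ell_c]$ above by $O(\kappa)$.

Let $\Lambda\subset\mathbb R^3$ be the cone on which the three forms in (7) are positive, and let $e=(1,1,1)/\sqrt3$. As $\kappa\to0$, the event $Z_\kappa$ decreases, up to a null set, to
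$$Z=\{\,a\in\Lambda\cup-\Lambda,\ \ \eta\cdot e>0\,\}.$$
The following claim thus gives a contradiction for small $\kappa$.

**Claim 17.** *For standard Gaussian $(\xi,\eta)$, we have $\mathbb E[\mathbf 1_Z\min_c\ell_c]>0.002$.*

*Proof.* Write $\xi^\perp$ for the component of $\xi$ orthogonal to $e$. Then
$$\min_c\ell_c=\sum_i\xi_i-\max_i\xi_i\ \ge\ \tfrac2{\sqrt3}\,\xi\cdot e-\sqrt{\tfrac23}\,|\xi^\perp| .\tag{9}$$
The inward unit normals $n_1,n_2,n_3$ of $\Lambda$ satisfy $n_i\cdot e=1/3$ and $n_i\cdot n_j=-1/3$ for $i\ne j$. We use the classical orthant formula: three centered jointly Gaussian variables with correlations $r_{ij}$ are all positive with probability $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin r_{ij}$.

*The first term.* The quantity $\mathbb E[\mathbf 1_Z\,\xi\cdot e]$ is the derivative of $\Pr[Z]$ when the mean of $\xi$ moves in direction $e$. This moves $a$ with velocity $\frac45e$.

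Conditional on $a\cdot n_1=0$, the variables $a\cdot n_2$ and $a\cdot n_3$ have correlation $-1/2$. Each has correlation
$$\frac{1/5+1/15}{\sqrt{(8/9)(24/25)}}=\frac1{\sqrt{12}}$$
with $\eta\cdot e$. A facet of $\Lambda$ and the opposite facet of $-\Lambda$ contribute to the derivative with opposite signs. Their conditional orthant probabilities differ by $\frac1\pi\arcsin\frac1{\sqrt{12}}$. Summing over the three pairs of facets gives
$$\frac2{\sqrt3}\,\mathbb E[\mathbf 1_Z\,\xi\cdot e]=\frac2{\sqrt3}\cdot 3\cdot\frac45\cdot\frac13\cdot\frac{\arcsin(1/\sqrt{12})}{\pi\sqrt{2\pi}}\ \ge\ \frac4{15\pi\sqrt{2\pi}}>0.033 .$$

*The second term.* By the symmetry $(\xi,\eta)\mapsto(-\xi,-\eta)$,
$$\mathbb E[\mathbf 1_Z|\xi^\perp|]=\mathbb E[\mathbf 1_{a\in\Lambda}|\xi^\perp|].$$
The orthant formula gives $p:=\Pr[a\in\Lambda]=\frac18-\frac3{4\pi}\arcsin\frac13<0.044$.

Each facet of $\Lambda$ is a $60^\circ$ wedge whose unit bisector has inner product $\sqrt8/3$ with $e$. Gaussian integration by parts in direction $e$ gives
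$$\mathbb E\big[\mathbf 1_{a\in\Lambda}((a\cdot e)^2-1)\big]=3\cdot\frac13\cdot\frac{\sqrt8}{3(2\pi)^{3/2}}\int_0^\infty s^2\exp(-s^2/2)\,ds\int_{-\pi/6}^{\pi/6}\cos\vartheta\,d\vartheta=\frac{\sqrt2}{6\pi}.$$
Since $\Lambda$ is a cone, $\mathbb E[\mathbf 1_{a\in\Lambda}|a|^2]=3p$. Therefore
$$\mathbb E[\mathbf 1_{a\in\Lambda}|a^\perp|^2]=2p-\frac{\sqrt2}{6\pi}<0.013 .$$

For a standard planar Gaussian $Y$ and any $s\in\mathbb R^2$,
$$\mathbb E|Y+s|\le\sqrt{\pi/2}\,\big(1+|s|^2/4\big).$$
Indeed, the left side is a radial function of $s$ and equals $\sqrt{\pi/2}$ at zero. Its Laplacian is $\mathbb E|Y+s|^{-1}$, which is at most $\mathbb E|Y|^{-1}=\sqrt{\pi/2}$ because a disc has the largest Gaussian measure when centered.

Now $\xi^\perp=\frac35\big(Y+\frac43a^\perp\big)$ for such a $Y$ independent of $a$. Hence
$$\sqrt{\tfrac23}\;\mathbb E[\mathbf 1_Z|\xi^\perp|]\le\tfrac35\sqrt{\tfrac\pi3}\,\big(0.044+\tfrac49\cdot0.013\big)<0.031 .$$
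Substituting both bounds into (9) proves the claim, and with it Theorem 13. ∎

### Proofs of Theorems 14 and 15

For $D\subseteq\mathcal C$, let $F_D(\psi)$ be the probability that the winner lies in $D$ when the ballots are i.i.d. from $\psi$. Define the exponent
$$I_D(\psi)=\liminf_{n\to\infty}-\tfrac1n\log F_D(\psi).$$
Comparing the probabilities of individual profiles shows that, for full-support $\psi$,
$$I_D(\chi)\ \ge\ I_D(\psi)-\log\max_R\frac{\chi(R)}{\psi(R)} .\tag{10}$$

**Lemma 18.** *Fix $D$, $P$ and $P'$. Suppose that for each small $\delta>0$ and all large $n$, every $\delta$-coarse belief satisfies $Q_{P'}(D)\le(1+O(\delta))\,Q_P(D)$. Let $\psi,\psi'$ be rational full-support distributions, with $\psi'$ obtained from $\psi$ by moving mass from $P$ to $P'$. Then $I_D(\psi')\ge I_D(\psi)$.*

*Proof.* Let $1/\delta$ be a large multiple of all the denominators, and move the mass in steps of size $\delta$. Let $\phi_0,\phi_1$ be consecutive distributions along the way. They are $\delta$-coarse, and their entries are bounded below independently of $\delta$.

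If $F_D(\phi_1)=0$ for some $n$, then $F_D$ vanishes identically for that $n$, and there is nothing to compare. Otherwise put $r_R=Q_R(D)/F_D(\phi_1)$, computed at $\phi_1$. By (1), the mean of $h(R)$ given that the winner lies in $D$ is $n\phi_1(R)r_R$. In particular, $r_R=O(1)$. Jensen's inequality, applied to the likelihood ratio under this conditioning, gives
$$\frac1n\log\frac{F_D(\phi_0)}{F_D(\phi_1)}\ \ge\ \sum_R\phi_1(R)\,r_R\log\frac{\phi_0(R)}{\phi_1(R)}\ =\ \delta\,(r_P-r_{P'})-O(\delta^2)\ \ge\ -O(\delta^2).$$
There are at most $1/\delta$ steps, so $I_D(\psi')\ge I_D(\psi)-O(\delta)$. Let $\delta\to0$. ∎

*Proof of Theorem 14.* Let $D=\mathcal C\setminus\{x\}$, and let $P'$ lift $x$ from $P$. We have
$$\|Q_{P'}-Q_P\|_1\le2\big(Q_{P'}(D)+Q_P(D)\big).$$
So Lemma 16 with $\gamma=\delta$ verifies the hypothesis of Lemma 18. Lifting $x$ therefore cannot decrease $I_D$.

Suppose that $\psi[x\succ y]\le\psi'[x\succ y]$. By (10), safety survives small perturbations. We may thus assume that both distributions are rational and still satisfy this inequality.

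Fix an ordering $P_1$ that begins $x,y$ and an ordering $P_2$ that begins $y,x$. Let $\chi$ put mass $\psi'[x\succ y]$ on $P_1$ and the rest on $P_2$. Any ordering can be changed into $P_1$ by a lift of $x$. Any ordering that ranks $y$ above $x$ can be changed into $P_2$ by two lifts of $x$: first move $y$ to the top, and then use $U=\{y\}$. Since $\psi[y\succ x]\ge\chi(P_2)$, lifts of $x$ transform $\psi$ into $\chi$.

Apply these moves to only a fraction $1-s$ of the mass, where $s>0$ is small and rational, so that full support is preserved. Lemma 18 and (10) give
$$I_D(\chi)\ \ge\ I_D\big((1-s)\chi+s\psi\big)+\log(1-s)\ \ge\ I_D(\psi)+\log(1-s)\ >\ 0 .$$
So under $\chi$, candidate $x$ wins with probability tending to 1. But lifts of $y$ transform $\psi'$ into $\chi$, so the same holds for $y$. This is a contradiction.

For the statement about neutral rules, take $\psi'$ to be $\psi$ with $x$ and $y$ exchanged. ∎

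*Proof of Theorem 15.* Suppose that the rule has both properties. Letting $\gamma\to0$ in Lemma 16 gives $Q_P(c)\le Q_{P'}(c)$ whenever $P'$ lifts $c$ from $P$. By Lemma 18, applied to the reverse move, lifting $c$ cannot increase $I_{\{c\}}$.

Take a rational full-support $\psi$ with mass at least $0.33$ on each of three orderings that begin $xyz$, $yzx$, and $zxy$. Every candidate $c$ has a rival $c'$ with $\psi[c'\succ c]\ge0.66$. In an ordering that ranks $c'$ above $c$, moving $c'$ to the top is a lift of $c$. Such moves produce a rational full-support $\psi'$ under which $c'$ is ranked first with probability at least $0.65$.

By Hoeffding's inequality and the $60\%$ guarantee, $I_{\{c\}}(\psi')>0$. Hence $I_{\{c\}}(\psi)>0$ for every $c$. This is impossible, since some candidate is always elected. ∎
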